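# The Worst-Case Ratio Between the Bidirected and Hypergraphic Relaxations for Steiner Tree Is Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

Let ρ be the supremum, over all edge-weighted Steiner tree instances, of the ratio between the hypergraphic relaxation (HYP) and the bidirected cut relaxation (BCR). Feldmann, Könemann, Olver and Sanità asked whether ρ < 2/ln 4 ≈ 1.4427. The bounds in the literature are 6/5 ≤ ρ ≤ 12/7.

We show that for every ε > 0 the ratio (1−ε)ρ is reached on a graph whose number of vertices is bounded by an explicit function of ε alone. Hence ρ can be computed to any precision, and a finite computation decides the question unless ρ equals 2/ln 4 exactly. The size bound is far too large to carry out this computation, and we do not decide the question. We do decide its analogue in which Steiner vertices may also have costs. There the answer is negative: the worst-case ratio lies between 3/2 and 2.

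## 1 Introduction

A Steiner tree instance consists of a connected undirected graph $G=(V,E)$, edge costs $c\ge 0$, and a set $R\subseteq V$ of terminals. The other vertices are Steiner vertices, and one seeks a cheapest tree containing $R$.

Two linear relaxations have shaped the study of this problem. HYP underlies the $(\ln 4+\varepsilon)$-approximation of Byrka et al. [6] and has integrality gap at most $\ln 4$, but it is NP-hard to solve exactly [13]. (The approximation factor has since been lowered to 1.288 using a different LP [17].) BCR is weaker, but it has a compact formulation. Its integrality gap was first shown to be below 2 by Byrka, Grandoni and Traub [7], and Paschmanns and Traub [18] improved the bound to 1.898.

Feldmann, Könemann, Olver and Sanità [11] proved that the two relaxations have the same value if no Steiner vertex has three Steiner neighbours. For general graphs they showed that the worst-case ratio ρ is at least 8/7, and they asked whether $\rho<2/\ln 4$. Vicari [20] raised the lower bound to 6/5. Paschmanns and Traub [18] proved $\rho\le 12/7$ and showed that a broad class of moat-growing arguments cannot do better.

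Both lower bounds are limits along sequences of growing graphs. One can also search small graphs by computer, as Bernardelli et al. [3] do for the integrality gap. Such a search gives no upper bound unless one knows how much larger graphs can add. In this article we bound that amount for ρ.

### 1.1 The two relaxations

Fix a root $r\in R$ and replace each edge by two opposite arcs of the same cost. The directed form BCR\* asks for cheapest arc capacities under which each terminal, separately, can send one unit of flow to $r$. Its value does not depend on $r$ and equals that of the following undirected form [12], where $y_{\max}(S)=\max_{v\in S}y_v$.

$$
\begin{aligned}
\min\ \sum_{e}c_ez_e\quad\text{s.t.}\quad
& z(E(S))\le y(S)-y_{\max}(S) &&\forall\, \emptyset\ne S\subseteq V,\\
& z(E)=y(V)-1,\\
& y_t=1 &&\forall\, t\in R,\\
& y,z\ge 0.
\end{aligned}\tag{BCR}
$$

A *full component* is a tree with at least one edge whose leaves are terminals and whose other vertices are Steiner vertices. We write $R(T)$ for the set of terminals in a tree $T$. HYP has one variable for each full component.

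$$
\begin{aligned}
\min\ \sum_C c(C)x_C\quad\text{s.t.}\quad
&\sum_C x_C(|R(C)\cap S|-1)^+\le |S|-1&&\forall\,\emptyset\ne S\subseteq R,\\
&\sum_C x_C(|R(C)|-1)=|R|-1,\\
&x\ge0.
\end{aligned}\tag{HYP}
$$

We write bcr and hyp for the two LP values, and opt for the cost of an optimal Steiner tree. It is classical that $\mathrm{bcr}\le\mathrm{hyp}\le\mathrm{opt}\le2\,\mathrm{bcr}$. Ratios are always taken over instances with $\mathrm{bcr}>0$. For $X\subseteq V$, let $\mathrm{st}(X)$ be the least cost of a tree containing $X$.

### 1.2 Our contributions

Let $\rho(N)$ be the supremum of hyp/bcr over edge-weighted instances with at most $N$ vertices. Our main result is an explicit rate for the convergence of $\rho(N)$ to ρ.

**Theorem 1.** *For every rational $\varepsilon\in(0,1/2)$ one can compute an integer*
$$N(\varepsilon)\le\exp\exp\exp\exp\big(O(\varepsilon^{-1}\log\varepsilon^{-1})\big)$$
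*such that $\rho(N(\varepsilon))\ge(1-\varepsilon)\rho$. Consequently ρ is a computable real number. There is a procedure that halts and correctly decides whether $\rho<2/\ln4$, provided that $\rho\ne2/\ln4$.*

By [18], ρ is also the integrality gap of BCR on instances in which a minimum spanning tree on the terminals is optimal. That gap is therefore computable too. Results of a similar kind are known for the Grothendieck constant [19] and for multiway cut with a fixed number of terminals [15]. We are not aware of an earlier one for Steiner tree relaxations.

The proof reduces first the number of terminals and then the number of Steiner vertices. The second reduction applies to every instance.

**Theorem 2.** *For every edge-weighted instance with $k$ terminals and $\mathrm{opt}>0$, and every $\varepsilon\in(0,1)$, there is an instance on the same terminals with $(2^k/\varepsilon)^{O(2^k)}$ vertices such that $\mathrm{st}'(X)\ge\mathrm{st}(X)$ for all nonempty $X\subseteq R$, and $\mathrm{bcr}'\le(1+\varepsilon)\,\mathrm{bcr}$. In particular, the integrality gap of BCR on instances with at most $k$ terminals is computable.*

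The main step is the reduction of the number of terminals. We identify terminals at random, so that the resulting graph has few terminals but keeps all Steiner vertices. Averaging optimal dual solutions of these graphs gives a vector that nearly satisfies each dual constraint involving few terminals. A truncation then makes these the only constraints that matter. This argument needs a bounded range of scales, which we arrange by a shifting argument.

The comparison in [11] involves the vertex variables $y$ as well as the edge variables $z$, so the question can also be asked when Steiner vertices have costs $c_v\ge0$. BCR then pays an additional $\sum_{v\notin R}c_vy_v$, and each component pays for its Steiner vertices.

**Theorem 3.** *With nonnegative costs on edges and on Steiner vertices, the supremum of hyp/bcr is at least 3/2 and at most 2. In particular it exceeds $2/\ln4$.*

The lower bound uses Vicari's simplex graphs [20] with a different cost function. The upper bound follows from a known reduction for element connectivity [10, 14].

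**Outline of the article.** Section 2 describes dual solutions of the two relaxations. Section 3 bounds the number of terminals, and Section 4 the number of Steiner vertices. Section 5 completes the proofs of Theorems 1 and 2. Theorem 3 is proved in Section 6, and Section 7 has concluding remarks. Until Section 6, only edges have costs.

## 2 Potentials and merge plans

For $q\in\mathbb R^R$ put $q_A=\sum_{i\in A}q_i$ and $\|q\|=\max_{A\subseteq R}|q_A|$. This is a norm, and it does not increase when coordinates are set to zero.

A *potential* with root $r$ is a map $\varphi:V\to\mathbb R^R$ with $\varphi(r)=0$. Its *value* is $\sum_{i\in R}\varphi_i(i)$. It is *$L$-Lipschitz* if $\|\varphi(v)-\varphi(w)\|\le L\,c_{vw}$ for every edge $vw$. The following lemma is a form of the simplex embedding of Chakrabarty, Devanur and Vazirani [8].

**Lemma 4.** *For any root $r\in R$, bcr is the maximum value of a 1-Lipschitz potential.*

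*Proof.* The LP dual of BCR\* has a function $\varphi_i$ with $\varphi_i(r)=0$ for each terminal $i\neq r$, and it maximizes $\sum_i\varphi_i(i)$. After the multipliers of the capacity constraints are eliminated, it requires $\sum_i(\varphi_i(v)-\varphi_i(w))^+\le c_{vw}$ for each arc $(v,w)$. The two arcs of an edge together give the Lipschitz condition. The coordinate indexed by $r$ contributes nothing to the value and can be set to zero. □

For HYP we use merge plans, adopting the name from [18]. A *merge plan* is a symmetric function $u:R\times R\to\mathbb R_{\ge0}$ with $u(i,i)=0$ and $u(i,l)\le\max\{u(i,j),u(j,l)\}$. Its *$t$-clusters* are the classes of the equivalence relation $u(i,j)\le t$. For nonempty $X\subseteq R$, let $n_t(X)$ be the number of $t$-clusters meeting $X$, and set
$$\mathrm{val}_u(X)=\int_0^\infty (n_t(X)-1)\,dt .$$
This is monotone in $X$ and in $u$. Adding $a$ to all off-diagonal values of $u$ adds $a(|X|-1)$ to it.

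The plan is *valid* for a graph, connected or not, if $c(T)\ge\mathrm{val}_u(R(T))$ for every tree $T$ that contains a terminal.

**Lemma 5.**

1. *Validity needs to be checked only on full components.*
2. *If $u$ is valid for an instance, then $\mathrm{hyp}\ge\mathrm{val}_u(R)$.*
3. *Let $u$ be valid for $G$, let $\pi:R\to R'$, and let $u'$ be a merge plan on $R'$ with $u'(\pi(i),\pi(j))\le u(i,j)$ for all $i,j$. Identify terminals with the same image, and add the elements of $R'\setminus\pi(R)$ as isolated terminals. Then $u'$ is valid for the resulting graph.*
4. *A valid plan with $u\le\Lambda$ stays valid when edges of cost Λ are added between existing vertices.*

*Proof.* (1) If $X\cap Y\ne\emptyset$, then $n_t(X\cup Y)-1\le (n_t(X)-1)+(n_t(Y)-1)$. Prune the Steiner leaves of a tree, split it at its terminals into full components, and apply this inequality repeatedly.

(2) Subtract the HYP constraints of all $t$-clusters from the equality constraint. This gives $\sum_Cx_C(n_t(R(C))-1)\ge n_t(R)-1$. Now integrate over $t$.

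(3) A full component of the new graph comes from a full component $C$ of $G$ with the same cost, and $\mathrm{val}_{u'}(\pi(R(C)))\le\mathrm{val}_u(R(C))$.

(4) Deleting the $j$ new edges of a tree leaves $j+1$ old trees. Let $X_1,\dots,X_p$ be their nonempty terminal sets. For $t<\Lambda$ we have $n_t(\bigcup_l X_l)-1\le j+\sum_l(n_t(X_l)-1)$. For $t\ge\Lambda$ the left side is zero. Integrating gives the claim. □

An instance is *MST-optimal* if a minimum spanning tree on $R$, with respect to shortest-path distances, has cost opt. We use the following result.

**Theorem 6** ([18, Theorem 1.5]). *The number ρ is the supremum of opt/bcr over MST-optimal instances with positive edge costs.*

Zero costs are excluded in [18]. Allowing them does not change ρ, because both LP values are continuous in $c$.

**Lemma 7.** *An MST-optimal instance has a valid plan $u$ with $\mathrm{val}_u(R)=\mathrm{opt}$.*

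*Proof.* Let $u(i,j)$ be the least $t$ for which $i$ and $j$ are joined by a sequence of terminals with consecutive distances at most $t$. By Kruskal's algorithm, a minimum spanning tree on $R$ costs $\mathrm{val}_u(R)$. After a set $X$ is contracted, it costs $\mathrm{val}_u(R)-\mathrm{val}_u(X)$. A tree $T$ with $R(T)=X$ therefore extends to a Steiner tree of cost at most $c(T)+\mathrm{opt}-\mathrm{val}_u(X)$, and this is at least opt. □

For $k\ge2$, let $\sigma_k$ be the supremum of $\mathrm{val}_u(R)/\mathrm{bcr}$ over instances with at most $k$ terminals and valid plans $u$. A single edge and Lemma 5(2) show that $1\le\sigma_k\le\rho\le2$. The inequality $\mathrm{bcr}\ge \mathrm{val}_u(R)/\sigma_k$ also holds when $\mathrm{bcr}=0$, since then $\mathrm{opt}=0$.

## 3 Bounding the number of terminals

Fix $\delta\le 1/2$ with $1/\delta$ a positive integer, and define the integers
$$M=8/\delta,\qquad \ell=26/\delta,\qquad \Lambda=M^{\ell-1},$$
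$$m=2\Lambda^2/\delta,\qquad \Theta=\Lambda^2(\Lambda+1)^{\Lambda^2},\qquad k=2m\Theta\Lambda^2+1 .$$
In this section we prove the following.

**Theorem 8.** $\sigma_k\ge(1-3\delta)\rho$.

### 3.1 A bounded range of scales

The random identification in the next proof is in the spirit of colour coding [1].

**Lemma 9.** *Let $G$ be a graph, not necessarily connected, with $n$ terminals and a valid plan $u$ taking values in $\{0,1,\dots,\Lambda\}$. For every root $r\in R$ there is a $(1+\delta)$-Lipschitz potential φ that satisfies $\|\varphi(v)\|\le2\Lambda$ for all $v$ and has value at least*
$$\mathrm{val}_u(R)/\sigma_k-4(n-1).$$

*Proof.* If $n\le k$, join every other vertex to $r$ by an edge of cost Λ, and apply Lemmas 5(4) and 4. So assume $n>k$.

*Blocks.* For a terminal $i$, let $\tau(i)\in\{0,\dots,\Lambda\}$ be the first time at which its cluster has more than Λ terminals. If $\tau(i)\ge1$, call the $(\tau(i)-1)$-cluster of $i$ a *block*. The blocks are disjoint, they have size at most Λ, and τ is constant on each of them. Since $u$ is integral,
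$$u(i,j)\ge\max\{\tau(i),\tau(j)\}\quad\text{if $i\neq j$ do not lie in a common block.}\tag{1}$$

Give a block $B$ the weight $\omega(B)=\int_0^{\tau(B)}n_t(B)\,dt$, which is at most $\Lambda^2$. Every $t$-cluster of size at most Λ lies in a block $B$ with $t<\tau(B)$, and there are at most $n/\Lambda$ larger $t$-clusters. Integrating over $[0,\Lambda]$ gives
$$\sum_B\omega(B)\ge\mathrm{val}_u(R)-n.$$

Number the terminals of each block. The *type* of a block consists of its size, its value of τ, and the matrix of $u$ on it. There are at most Θ types.

Let $g=\lfloor n/(m\Theta\Lambda^2)\rfloor\ge1$. If a type has fewer than $mg$ blocks, discard them all. Otherwise discard fewer than $g$ of them, so that the number left is divisible by $g$. The discarded weight is at most $\Theta mg\Lambda^2\le n$. The remaining blocks, and their terminals, are called *kept*. Their total weight $W$ satisfies
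$$W\ge\mathrm{val}_u(R)-2n .\tag{2}$$

*A random graph with few terminals.* Partition the kept blocks of each type uniformly at random into *groups* of exactly $g$ blocks. In each group and for each $j$, identify the $j$-th terminals of all its blocks. Map all terminals that are not kept to one further terminal $o$, which we create even if every terminal is kept.

Let π be the resulting map on vertices, which fixes the Steiner vertices, and let $R'$ be the new terminal set. Each element of $R'\setminus\{o\}$ has exactly $g$ preimages. Hence $|R'|\le n/g+1\le k$.

Define a merge plan $u'$ on $R'$ as follows. Within a group it is the matrix of the group's type. For all other pairs of distinct terminals it is the larger of their two values of τ, where $\tau(o)=0$. By (1), the hypothesis of Lemma 5(3) holds. Join every other vertex to $o$ by an edge of cost Λ. By Lemma 5(4), $u'$ is still valid.

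The $t$-clusters of $u'$ that avoid $o$ are exactly those inside groups with $\tau>t$. Thus $\mathrm{val}_{u'}(R')=W/g$. By Lemma 4, the new graph has a 1-Lipschitz potential $\psi^\pi$ with root $o$ and value at least $W/(g\sigma_k)$. The added edges ensure that $\|\psi^\pi(v)\|\le\Lambda$ at every vertex.

*Averaging.* For a kept terminal $i$ and $v\in V$, let
$$\theta_i(v)=\mathbb E\big[\psi^\pi_{\pi(i)}(\pi(v))\big].$$
Let $\theta_i=0$ for the other terminals. Counting preimages gives
$$\sum_i\theta_i(i)\ge W/\sigma_k.\tag{3}$$

Two distinct kept terminals have the same image with probability at most $(g-1)/(mg-1)\le1/m$. If a set $A$ of kept terminals contains $Z$ such pairs, then every $q\in\mathbb R^{R'}$ satisfies
$$\Big|\sum_{i\in A}q_{\pi(i)}\Big|\le(1+Z)\|q\|.$$
Indeed, the set $\pi(A)$ contributes at most $\|q\|$, and so does each of the at most $Z$ repeated terms. For $|A|\le2\Lambda$ we have $\mathbb E[Z]\le2\Lambda^2/m=\delta$. So for all $A\subseteq R$ with $|A|\le2\Lambda$, all edges $vw$ and all vertices $v$,
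$$|\theta_A(v)-\theta_A(w)|\le(1+\delta)c_{vw},\qquad|\theta_A(v)|\le2\Lambda.\tag{4}$$

*Truncation.* Let $H(v)=\{i:\theta_i(v)>1\}$. The second inequality in (4) shows that $|H(v)|<2\Lambda$. Put $\tilde\varphi_i=(\theta_i-1)^+$. Then $\tilde\varphi(v)$ is nonnegative, and its coordinates sum to at most $2\Lambda$.

For an edge $vw$, the set $A=\{i:\tilde\varphi_i(v)>\tilde\varphi_i(w)\}$ is contained in $H(v)$. Therefore (4) applies to it, and
$$\sum_i(\tilde\varphi_i(v)-\tilde\varphi_i(w))^+\le\theta_A(v)-\theta_A(w)\le(1+\delta)c_{vw}.$$
The same holds with $v$ and $w$ exchanged.

Thus $\varphi=\tilde\varphi-\tilde\varphi(r)$ is a $(1+\delta)$-Lipschitz potential. Each $\varphi(v)$ is a difference of two nonnegative vectors with sums at most $2\Lambda$, so $\|\varphi(v)\|\le2\Lambda$. By (2) and (3), the value of φ is at least
$$W/\sigma_k-n-2\Lambda\ge\mathrm{val}_u(R)/\sigma_k-3n-2\Lambda .$$
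The lemma follows because $n>k\ge2\Lambda+4$. □

### 3.2 Combining the scales

We now split the scales into bands. Shifting arguments for Steiner trees go back to Borchers and Du [4], and Li et al. [17] use one to reduce the integral problem to a bounded range of scales. For BCR we must also ensure that the potentials of different subproblems vary on disjoint sets of edges.

*Proof of Theorem 8.* Take an MST-optimal instance with positive costs, and the plan $u$ of Lemma 7. Write $n_t=n_t(R)$. By Theorem 6 it suffices to prove $\mathrm{bcr}\ge(1-3\delta)\,\mathrm{opt}/\sigma_k$.

*Choosing the bands.* For a shift $s\in\{0,\dots,\ell-1\}$, let $a_j=M^{s+j\ell}$ for $j\in\mathbb Z$, so that $a_{j+1}=M\Lambda a_j$. As $s$ and $j$ vary, the intervals $[a_j/M,a_j)$ partition $(0,\infty)$. We can therefore fix $s$ with
$$\Gamma:=\sum_j\int_{a_j/M}^{a_j}(n_t-1)\,dt\le\mathrm{opt}/\ell .$$
Since $n_t$ is nonincreasing and $M\ge2$,
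$$\sum_ja_j(n_{a_j}-1)\le2\Gamma.\tag{5}$$

*Subproblems.* A *subproblem* is a pair $(j,B)$, where $B$ is an $a_{j+1}$-cluster consisting of $p\ge2$ many $a_j$-clusters. There are finitely many subproblems.

View each edge as a segment whose length is its cost. For an $a$-cluster $S$, let $Z(S,a)$ be the set of points at distance at most $a/2$ from $S$. Validity gives $\mathrm{dist}(i,i')\ge u(i,i')$, so these sets are disjoint for distinct $a$-clusters.

Subdivide the edges at the boundary points of all sets $Z(B,a_{j+1})$ and $Z(S,a_j)$ that occur in subproblems. Afterwards every edge either lies in such a set or has its interior outside it. Subdivision preserves validity, and a Lipschitz potential on the subdivided graph restricts to one on $G$.

Order the terminals with $r$ first, and call the first terminal of a cluster its *leader*.

*Solving one subproblem.* Fix $(j,B)$, and write $a=a_j$ and $a'=a_{j+1}$. Take the subgraph $Z(B,a')$. For each $a$-cluster $S\subseteq B$, identify $Z(S,a)$ to a single terminal. For distinct $S,S'$, the function $u$ has a constant value $u(S,S')>a$ on $S\times S'$. Define the merge plan
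$$u_B(S,S')=\min\{\Lambda,\ \lfloor u(S,S')/a\rfloor-1\}.$$

We claim that $a\,u_B$ is valid for this graph. Let $C$ be a full component with $b\ge2$ leaves. Extend each leaf by a path of length at most $a/2$ to a terminal of its cluster, and let $X$ be the set of these $b$ terminals. Then
$$c(C)\ge\mathrm{val}_u(X)-ba/2\ge\mathrm{val}_u(X)-(b-1)a\ge a\,\mathrm{val}_{u_B}(R(C)).$$
The last step uses $a\,u_B+a\le u$ off the diagonal. This proves the claim.

Off the diagonal we also have $a\,u_B+2a\ge\min\{\Lambda a,u\}$. So the value of $a\,u_B$ on all $p$ terminals is at least $\int_a^{\Lambda a}(n_t(B)-1)\,dt-a(p-1)$.

Apply Lemma 9 with costs measured in units of $a$, and take as root the $a$-cluster containing the leader of $B$. We obtain a $(1+\delta)$-Lipschitz map $\varphi^B$ on the vertices of $Z(B,a')$. It is constant on each $Z(S,a)$, has norm at most $2\Lambda a$, and has value at least
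$$\frac1{\sigma_k}\int_a^{\Lambda a}(n_t(B)-1)\,dt-5a(p-1).\tag{6}$$
Drop the coordinate of the root cluster, which contributes nothing to the value. Index each other coordinate by the leader of its cluster.

Let $\eta(v)$ be 1 if $\mathrm{dist}(v,B)\le a/2$, be 0 if $\mathrm{dist}(v,B)\ge a'/2$, and be linear in the distance in between. Its slope is at most $4/a'$. Extend $\eta\varphi^B$ by zero to the whole graph. The resulting map has the same value as $\varphi^B$, and its Lipschitz constant is at most
$$1+\delta+8\Lambda a/a'=1+2\delta.$$
It vanishes at $r$, because either $r$ is the leader of $B$ or $r\notin Z(B,a')$.

*Adding the potentials.* The map $\eta\varphi^B$ varies only along edges that lie in $Z(B,a')$ and in none of the sets $Z(S,a)$. The midpoint of such an edge has its nearest terminal in $B$, at a distance in $(a/2,a'/2]$. This determines both $j$ and $B$. So at most one of the maps varies along any given edge, and their sum φ is a $(1+2\delta)$-Lipschitz potential.

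A terminal indexes a coordinate in band $j$ only if it leads its $a_j$-cluster but not its $a_{j+1}$-cluster. This happens for at most one $j$. The value of φ is thus at least the sum of (6) over all subproblems.

For fixed $j$ and $t\in[a_j,a_{j+1}]$, we have $\sum_B(n_t(B)-1)=(n_t-1)-(n_{a_{j+1}}-1)$. Also $\sum_B(p-1)\le n_{a_j}-1$. Using (5), the value of φ is at least
$$\frac{\mathrm{opt}-\Gamma}{\sigma_k}-6\sum_ja_j(n_{a_j}-1)\ \ge\ \frac{\mathrm{opt}}{\sigma_k}-13\Gamma\ \ge\ (1-\delta)\frac{\mathrm{opt}}{\sigma_k}.$$
The last inequality uses $\ell=26/\delta$ and $\sigma_k\le2$. Divide φ by $1+2\delta$ and apply Lemma 4. Since $(1-\delta)/(1+2\delta)\ge1-3\delta$, the theorem follows. □

## 4 Bounding the number of Steiner vertices

We construct the instance of Theorem 2. Each vertex is described by its costs of connecting to all sets of terminals, as in the tight spans of Bryant and Tupper [5]. We replace $G$ by a grid of such descriptions.

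Rounding vertices to the grid can stretch short edges by an unbounded factor. We therefore transfer a potential from the grid back to $G$ only after smoothing it. This step is a discrete version of Begun's argument for almost extensions of Lipschitz maps [2].

**The construction.** In this section $k=|R|$ is arbitrary. Put
$$d=2^k-1,\qquad K=\lceil4d^2/\varepsilon\rceil,\qquad\Delta=K+2,\qquad Q=\lceil16k\Delta/\varepsilon\rceil .$$
Scale the costs so that $\mathrm{opt}=Q$. The scaling is undone at the end.

Index the coordinates of $\mathbb R^d$ by the nonempty subsets of $R$. Let $\mathcal F$ be the convex set of all $f\in[0,Q]^d$ with $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. For $v\in V$ define
$$f_v(X)=\min\{Q,\ \mathrm{st}(X\cup\{v\})\}.$$
Then $f_v\in\mathcal F$, and $\|f_v-f_w\|_\infty\le c_{vw}$ for every edge $vw$.

Let $P$ be the set of all $p\in\{0,\dots,Q+K\}^d$ with
$$p(X\cup Y)\le p(X)+p(Y)+\Delta\qquad\text{for all }X,Y.\tag{7}$$
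For every $f\in\mathcal F$ we have $\lfloor f\rfloor+\{0,\dots,K\}^d\subseteq P$.

The new graph $G'$ is the complete graph on $P$ with edge costs $\|p-p'\|_\infty$, together with the terminals. Each terminal $t$ is attached to $p_t=\lfloor f_t\rfloor$ by a single edge of cost Δ. There are at most $(Q+K+1)^d+k=(2^k/\varepsilon)^{O(2^k)}$ vertices.

**Lemma 10.** $\mathrm{st}'(X)\ge\mathrm{st}(X)$ *for every nonempty* $X\subseteq R$.

*Proof.* Let $Y\subseteq R$ be nonempty, and let $F$ be a tree in $G'[P]$ that contains a point $p$ and all $p_t$ with $t\in Y$. We show by induction on the size of $F$ that
$$p(Y)\le c(F)+(|Y|-1)\Delta .$$

Root $F$ at $p$. Partition $Y$ into the singletons $\{t\}$ with $p_t=p$ and the nonempty sets $Y'$ belonging to the branches at $p$. For such a singleton, $p(\{t\})=0$. For a branch that starts with the edge $pp'$, we have $p(Y')\le\|p-p'\|_\infty+p'(Y')$. By induction this is at most the cost of the branch plus $(|Y'|-1)\Delta$. Combining the parts by (7) proves the claim.

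Now let $|X|\ge2$ and $t\in X$. A tree containing $X$ contains $|X|$ edges of cost Δ and a tree $F$ as above, with $p=p_t$ and $Y=X$. Since $p_t(X)=\lfloor\mathrm{st}(X)\rfloor$, its cost is at least $\lfloor\mathrm{st}(X)\rfloor+\Delta\ge\mathrm{st}(X)$. □

**Lemma 11.** $\mathrm{bcr}'\le(1+\varepsilon)\,\mathrm{bcr}$.

*Proof.* Let φ be an optimal 1-Lipschitz potential of $G'$. Call $\lfloor f\rfloor+[0,1]^d$ a *cell* if $f\in\mathcal F$. For each corner $p$ of a cell, let $\bar\varphi(p)$ be the average of φ over $p+\{0,\dots,K-1\}^d$, which is a subset of $P$. Any two corners $p,p'$ of a cell satisfy $\|\bar\varphi(p)-\bar\varphi(p')\|\le1$. Let ψ be the multilinear interpolation of $\bar\varphi$. It is continuous on the union of the cells.

Fix a cell. For an edge of the cell in direction $i$, put $D_i(p)=\bar\varphi(p+e_i)-\bar\varphi(p)$. This is the average, over a box of side $K$, of vectors of norm at most 1. Moving the box by one step changes the average by at most $2/K$ in norm. Hence any two of the vectors $D_i$ of the cell differ by at most $2d/K$. At each point of the cell, $\partial_i\psi$ is a convex combination of these vectors, so it is within $2d/K$ of each of them.

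Let $s\in\{-1,1\}^d$. There is a path along $d$ edges of the cell from some corner $p$ to the opposite corner $p+s$. Comparing with the increments of $\bar\varphi$ on this path gives
$$\Big\|\sum_is_i\,\partial_i\psi\Big\|\le\|\bar\varphi(p+s)-\bar\varphi(p)\|+\frac{2d^2}{K}\le1+\frac\varepsilon2 .$$
By convexity the bound holds for all $s\in[-1,1]^d$.

The segment from $f_v$ to $f_w$ lies in $\mathcal F$, so it is covered by finitely many cells. Integrating along it shows that $v\mapsto\psi(f_v)-\psi(f_r)$ is a $(1+\varepsilon/2)$-Lipschitz potential of $G$.

For a terminal $t$, the vector $\psi(f_t)$ is an average of values of φ at points within distance $K$ of $p_t$. Thus $\|\psi(f_t)-\varphi(t)\|\le K+\Delta\le2\Delta$, and the new potential has value at least $\mathrm{bcr}'-4k\Delta$. Lemma 4 gives
$$\mathrm{bcr}'\le(1+\varepsilon/2)\,\mathrm{bcr}+4k\Delta.$$
Finally, $4k\Delta\le\varepsilon Q/4\le\varepsilon\,\mathrm{bcr}/2$. □

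## 5 Computing the ratio

*Proof of Theorem 1.* Let $\delta=1/\lceil5/\varepsilon\rceil$, and let $k$ be as in Section 3. Choose an instance with at most $k$ terminals and a valid plan $u$ such that $\mathrm{val}_u(R)\ge(1-\delta)\sigma_k\,\mathrm{bcr}>0$. Apply the construction of Section 4 with accuracy δ. By Lemma 10, $u$ is valid for $G'$. By Lemma 5(2), Lemma 11 and Theorem 8,
$$\frac{\mathrm{hyp}'}{\mathrm{bcr}'}\ge\frac{(1-\delta)(1-3\delta)}{1+\delta}\,\rho\ge(1-\varepsilon)\rho .$$

Here Λ is exponential and $k$ is doubly exponential in $O(\varepsilon^{-1}\log\varepsilon^{-1})$. The explicit vertex bound of Section 4 is doubly exponential in $O(k)$, and we take it as $N(\varepsilon)$.

It remains to compute $\rho(N)$. There are finitely many simple graphs and terminal sets on at most $N$ vertices. For each of them, enumerate the extreme points $(y,z)$ of BCR. For each extreme point, solve
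$$\max\Big\{\lambda:\ c\ge0,\ \ \sum_ec_ez_e\le1,\ \ \lambda\le\sum_Cc(C)x_C\ \text{ for every extreme point $x$ of HYP}\Big\}.$$
This is a finite rational LP in the variables $(c,\lambda)$, with value at most 2. The largest of these values is $\rho(N)$.

We can thus compute the interval $[\rho(N(\varepsilon)),\ \rho(N(\varepsilon))/(1-\varepsilon)]$. It contains ρ and has length at most $4\varepsilon$. If $\rho\ne2/\ln4$, then for sufficiently small ε the interval lies strictly on one side of $2/\ln4$. □

*Proof of Theorem 2.* The first statement consists of Lemmas 10 and 11. It implies that the integrality gap for at most $k$ terminals is at most $1+\varepsilon$ times the gap on graphs of the stated size with at most $k$ terminals. The latter is computed as above, with Steiner trees in place of the extreme points of HYP. □

## 6 Costs on Steiner vertices

### 6.1 A 3/2 lower bound example

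We describe the BCR solution by flows. The following observation, essentially due to Goemans and Myung [12], shows that this also controls the vertex variables.

**Lemma 12.** *If arc capacities ξ are feasible for BCR\*, then there is a feasible $(y,z)$ for BCR with $y_v\le\xi(\delta^+(v))$ for every Steiner vertex $v$.*

*Proof.* Decrease ξ until it is minimal. Then every arc of positive capacity leaves a *tight* set, meaning a set $U\not\ni r$ that contains a terminal and has $\xi(\delta^+(U))=1$. In particular no capacity leaves $r$. Put $y_r=1$, put $y_v=\xi(\delta^+(v))$ for $v\ne r$, and let $z_{vw}=\xi_{(v,w)}+\xi_{(w,v)}$.

If $r\notin S$ and $U$ is tight, then $\xi(\delta^+(S\cup U))\ge1$. Submodularity therefore gives $\xi(\delta^+(S\cap U))\le\xi(\delta^+(S))$. Let $v\in S$, and intersect $S$ successively with one tight set for each positive arc leaving $v$. All these arcs leave the resulting set, so $y_v\le\xi(\delta^+(S))$.

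Taking $S$ to be tight shows that $y\le1$. Hence $y_t=1$ for every terminal $t$. If $r\notin S$, then $z(E(S))=y(S)-\xi(\delta^+(S))\le y(S)-y_{\max}(S)$. If $r\in S$, then $z(E(S))\le y(S)-1$, with equality for $S=V$. □

Let $k\ge3$ and $q\ge2$ be integers, and put $s=3q-1$. The graph consists of two consecutive layers of the integer lattice, as in [20].

- The *points* are the vectors in $\mathbb Z_{\ge0}^k$ with coordinate sum $s$.
- The *hubs* are the vectors in $\mathbb Z_{\ge0}^k$ with coordinate sum $s-1$.
- A hub $h$ is adjacent to the points $h+e_1,\dots,h+e_k$.
- Terminal $i$ is the point $se_i$.

Each hub costs 1, and everything else is free.

**Lemma 13.** $\mathrm{hyp}\ge(3q-2)(k-1)$.

*Proof.* Root a full component with $p$ terminals at one of them. Each point other than the root arises from its grandparent by increasing one coordinate by 1 and decreasing another by 1. On the way to another terminal $i$, coordinate $i$ increases at least $s$ times. So there are at least $s(p-1)$ points other than the root.

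These points are exactly the children of hubs. The rooted tree has $p-1$ leaves, so the number of children of hubs exceeds the number of hubs by at most $p-2$. The component therefore costs at least $(s-1)(p-1)$. The lemma follows from the equality constraint of HYP. □

**Lemma 14.** $\mathrm{bcr}\le(2q-1)k+sk/(k-2)$.

*Proof.* Fix a set $J$ of three coordinates. Let $P_J$ and $H_J$ be the sets of points and hubs that are supported on $J$ and have all coordinates at most $2q-1$. Then
$$|H_J|=\binom{3q}{2}-3\binom q2=3q^2.$$
Since $s+(s-1)=3(2q-1)$, these sets are the two middle levels of the poset $\{0,\dots,2q-1\}^3$. A product of chains has a symmetric chain decomposition [21]. This yields a bijection $\mu_J:H_J\to P_J$ such that $\mu_J(h)$ is adjacent to $h$.

For $i\in J$, send one unit along $h+e_i\to h\to\mu_J(h)$ for every $h\in H_J$. This flow is conserved except at the following points.

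- The $q$ points supported on $J$ with $i$-th coordinate $2q$ are unit sources.
- The $q$ points of $P_J$ with $i$-th coordinate 0 are unit sinks. Their other two coordinates in $J$ lie between $q$ and $2q-1$, so the set of sinks depends only on the pair $J\setminus\{i\}$.

Put $\lambda=1/\big(q\binom{k-1}2\big)$. Arcs leaving points are free, so we give them as much capacity as needed. Add capacity λ along each of the following.

1. For each $J$, each $i\in J$ and each of the $q$ sources, a path from terminal $i$ to that source through $q-1$ hubs.
2. For each $J$ and each $h\in H_J$, the arc from $h$ to $\mu_J(h)$.
3. For each pair of coordinates and each of its $q$ sinks, a path from that sink to the root through at most $s$ hubs.

Terminal $i$ sends $q\lambda$ through each of the $\binom{k-1}{2}$ triples containing $i$, which is one unit in total. It uses each item on the list at most once, so the capacities are feasible. The three kinds of items contribute
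$$k(q-1),\qquad 3q^2\lambda\binom k3=kq,\qquad\text{and at most}\quad sq\lambda\binom k2=\frac{sk}{k-2}$$
to the total capacity leaving hubs. Now apply Lemma 12. □

As $k\to\infty$, the quotient of the two bounds tends to $(3q-2)/(2q-1)$. For $q=5$ this is $13/9$, which already exceeds $2/\ln4$. As $q\to\infty$ it tends to 3/2. This proves the lower bound in Theorem 3.

### 6.2 The upper bound

Call the terminals *κ-element-connected* if no two of them can be separated by deleting fewer than κ edges and Steiner vertices. We use two known results.

**(A)** If the terminals are κ-element-connected, then any edge between two Steiner vertices can be either deleted or contracted so that they remain κ-element-connected [10, 14].

**(B)** Suppose that the available terminal sets are closed under taking subsets, and that a subset never costs more than the set. Then hyp is the least cost of a vector $x\ge0$ with $\sum_Cx_C(n_{\mathcal P}(C)-1)\ge|\mathcal P|-1$ for every partition $\mathcal P$ of $R$. Here $n_{\mathcal P}(C)$ is the number of parts that $C$ meets [9, 16].

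The hypothesis of (B) holds with vertex costs, because a full component can be pruned to any subset of its terminals. Singletons have cost zero and play no role.

Let $(y,z)$ be a rational optimal solution of BCR. Suppose that deleting a set $Z$ of Steiner vertices and a set $F$ of edges separates two terminals. Write $V=A\cup B$ with $A\cap B=Z$, where both sets contain a terminal and every edge outside $F$ lies in one of them. Then
$$y(V)-1-z(F)\le z(E(A))+z(E(B))\le y(V)+y(Z)-2 .$$
Hence $y(Z)+z(F)\ge1$.

Choose a positive integer $D$ for which $2Dy$ and $2Dz$ are integral. Subdivide each edge $e$ by a Steiner vertex of cost $c_e$ and $y$-value $z_e$, and make all edges free. Replace every Steiner vertex $v$ by $2Dy_v$ copies, with copies adjacent whenever their originals are. The total cost of all copies is $2D\cdot\mathrm{bcr}$.

Every edge now has a Steiner endpoint, so a minimum separator can be taken to consist of Steiner vertices. It must contain all copies of some separator of the subdivided graph. By the inequality above, the terminals are $2D$-element-connected.

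Apply (A) until no two Steiner vertices are adjacent. The remaining Steiner vertices represent disjoint connected sets of copies. Each one with at least two neighbours yields a full component of $G$ on those neighbours, which costs no more than its copies.

Let $\mathcal P$ be a partition of $R$ with at least two parts. For each part, at least $2D$ of these components meet both that part and another one. Since $b-1\ge b/2$ for $b\ge2$, we get $\sum_C(n_{\mathcal P}(C)-1)\ge D|\mathcal P|$. Give each component weight $1/D$. Then (B) yields $\mathrm{hyp}\le2\,\mathrm{bcr}$, which completes the proof of Theorem 3. □

## 7 Final remarks

By Theorem 1, every true inequality $\rho<\alpha$ with α rational can be verified by solving finitely many linear programs. This holds also below 12/7, where the moat-growing arguments of [18] stop. Our size bound is too large to give a new numerical estimate, and we leave open whether $\rho<2/\ln4$ for edge costs.

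Theorem 3 restricts the form that a positive answer can take. Suppose a procedure turns every BCR solution into a HYP solution that uses each edge $e$ at most $\alpha z_e$ times and each Steiner vertex $v$ at most $\alpha y_v$ times. Then $\alpha\ge3/2$. A conversion with an edge factor below $2/\ln4$ must therefore allow a larger factor on some vertices.

Our reduction of the number of terminals does not extend to the integrality gap. Identifying terminals respects the lower bounds given by merge plans, but we have no corresponding control over opt.

**Question.** Is the integrality gap of BCR, over instances with arbitrarily many terminals, a computable number?

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

[2] B. Begun. A remark on almost extensions of Lipschitz functions. *Israel Journal of Mathematics*, 109, 1999.

[3] A. M. Bernardelli, E. Vercesi, S. Gualandi, M. Mastrolilli, and L. M. Gambardella. Lower bounds for the integrality gap of the bi-directed cut formulation of the Steiner tree problem. arXiv:2405.13773, 2024.

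[4] A. Borchers and D. Du. The k-Steiner ratio in graphs. *SIAM Journal on Computing*, 26, 1997.

[5] D. Bryant and P. F. Tupper. Hyperconvexity and tight-span theory for diversities. *Advances in Mathematics*, 231, 2012.

[6] J. Byrka, F. Grandoni, T. Rothvoß, and L. Sanità. Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60, 2013.

[7] J. Byrka, F. Grandoni, and V. Traub. The bidirected cut relaxation for Steiner tree has integrality gap smaller than 2. In *FOCS*, 2024.

[8] D. Chakrabarty, N. R. Devanur, and V. V. Vazirani. New geometry-inspired relaxations and algorithms for the metric Steiner tree problem. *Mathematical Programming*, 130, 2011.

[9] D. Chakrabarty, J. Könemann, and D. Pritchard. Hypergraphic LP relaxations for Steiner trees. In *IPCO*, 2010. Full version: arXiv:0910.0281.

[10] J. Cheriyan and M. R. Salavatipour. Packing element-disjoint Steiner trees. *ACM Transactions on Algorithms*, 3, 2007.

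[11] A. E. Feldmann, J. Könemann, N. Olver, and L. Sanità. On the equivalence of the bidirected and hypergraphic relaxations for Steiner tree. *Mathematical Programming*, 160, 2016.

[12] M. X. Goemans and Y. Myung. A catalog of Steiner tree formulations. *Networks*, 23, 1993.

[13] M. X. Goemans, N. Olver, T. Rothvoß, and R. Zenklusen. Matroids and integrality gaps for hypergraphic Steiner tree relaxations. In *STOC*, 2012.

[14] H. R. Hind and O. Oellermann. Menger-type results for three or more vertices. *Congressus Numerantium*, 113, 1996.

[15] D. R. Karger, P. Klein, C. Stein, M. Thorup, and N. E. Young. Rounding algorithms for a geometric embedding of minimum multiway cut. *Mathematics of Operations Research*, 29, 2004.

[16] J. Könemann, D. Pritchard, and K. Tan. A partition-based relaxation for Steiner trees. *Mathematical Programming*, 127, 2011.

[17] A. Li, J. Zeng, I. Zhang, and S. Zhang. An improved Steiner tree approximation algorithm. arXiv:2612.27841, 2026.

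[18] P. Paschmanns and V. Traub. The bidirected cut relaxation for Steiner tree: better integrality gap bounds and the limits of moat growing. arXiv:2602.19879, 2026.

[19] P. Raghavendra and D. Steurer. Towards computing the Grothendieck constant. In *SODA*, 2009.

[20] R. Vicari. Simplex based Steiner tree instances yield large integrality gaps for the bidirected cut relaxation. arXiv:2002.07912, 2020.

[21] N. G. de Bruijn, C. van Ebbenhorst Tengbergen, and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde*, 23, 1951.
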